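# A Short Proof of Global Identifiability for Dictionary Learning via Volume Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Huang [2023] showed that a complete dictionary is globally identifiable by minimizing its volume under row-wise $\ell_1$ constraints, provided the coefficients are sufficiently scattered. We prove their theorem, under the same hypotheses, by one application of the Gram–Schmidt process. The proof needs no polar sets, auxiliary optimization problem, or dual form of the scattering condition. We also give a short analysis of the Bernoulli-Gaussian model with $k$ atoms, $n$ samples and density $p$. Here the original statement needs a correction: we show that the failure bound $4\exp(k\log k-np(1-p))$ is false for every $p\in(0,1)$ and $k\ge2$ once $n$ is large. We prove a bound whose exponent has the correct order $np(1-p)^2$, without covers of the sphere or Bernstein's inequality. It retains the sample complexity $O(k\log k/p)$ when $p$ is bounded away from one, and improves it to $O(k)$ for fixed $p$.

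## 1 Introduction

Dictionary learning seeks to factor a data matrix as $X=AS$, where the columns of $A$ are called atoms and the coefficient matrix $S$ is sparse [Olshausen and Field, 1997]. We consider complete dictionaries, so $A\in\mathbb R^{k\times k}$ is nonsingular and $S\in\mathbb R^{k\times n}$. Recovery algorithms for random coefficients have been analyzed by Spielman et al. [2012], Sun et al. [2016] and Bai et al. [2019], among others. Our subject is the underlying question of whether the data and an optimization criterion determine the factors.

### 1.1 Model identifiability

Reordering or rescaling the atoms can always be compensated for in the coefficients, so uniqueness is understood as follows.

**Definition 1.1** (Identifiability)**.** The model $X=A^\natural S^\natural$ is identifiable by an optimization problem if every solution $(A^\star,S^\star)$ satisfies $A^\natural=A^\star D\Pi$ and $S^\natural=\Pi^\top D^{-1}S^\star$ for some nonsingular diagonal matrix $D$ and permutation matrix $\Pi$.

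Uniqueness under hard sparsity constraints was studied by Aharon et al. [2006] and Cohen and Gillis [2019]. For the $\ell_1$ criterion with normalized atoms, Gribonval and Schnass [2010] and Wang et al. [2020] gave conditions for the groundtruth to be a local minimizer. Hu and Huang [2023] obtained a global guarantee by combining a volume criterion with a scattering condition. Such conditions originate in nonnegative matrix factorization [Huang et al., 2013] and also appear in polytopic factorization [Tatli and Erdogan, 2021]. The approach has since been extended to overcomplete dictionaries [Sun and Huang, 2025] and blind system identification [Poe et al., 2026].

The two earlier proofs closest to ours first translate the scattering condition into a dual statement. Hu and Huang use polar sets to find all solutions of an auxiliary nonconvex quadratic program. Poe et al., in their more general setting, characterize scattering through a support function. Both then apply Hadamard's inequality.

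### 1.2 This paper

We study the formulation of Hu and Huang [2023]:

$$
\underset{A,S}{\text{minimize}}\quad|\det A|\qquad\text{subject to}\quad X=AS,\quad\|S_{j,:}\|_1\le1,\ j=1,\dots,k.\tag{1}
$$

Our contributions are the following.

1. We prove their main identifiability theorem directly (Theorem 3.2). We keep their change of variables and use Gram–Schmidt, the classical route to Hadamard's inequality. The observation is that, at an optimum, the Gram–Schmidt vectors are themselves the contact points named in the scattering condition. This removes the translation step, which is the main lemma of the earlier proofs.
2. We prove from two short lemmas that Bernoulli-Gaussian coefficients are sufficiently scattered with high probability (Theorem 3.4).
3. We show that the probability bounds in their Theorem 3.4 and Corollary 3.5 are false as stated. The exponential rate in our replacement is optimal up to an absolute constant (Proposition 3.6).

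## 2 Problem Formulation

Write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for its closed unit ball in $\mathbb R^k$, and $\mathcal C=[-1,1]^k$. To a coefficient matrix we associate the set

$$
\mathcal Z(S)=\{Sy: y\in[-1,1]^n\}.
$$

This is the set $\operatorname{conv}(SV)$ of Hu and Huang, where the columns of $V$ list $\{\pm1\}^n$. Choosing the sign of each $y_i$ gives

$$
\max_{z\in\mathcal Z(S)}w^\top z=\|w^\top S\|_1.\tag{2}
$$

In particular, the norm constraints in (1) say exactly that $\mathcal Z(S)\subseteq\mathcal C$.

If $S$ has no zero row, let $\widetilde S$ be obtained by dividing each row by its $\ell_1$ norm. Moving these scales into the dictionary gives the normalized groundtruth $(\widetilde A^\natural,\widetilde S^\natural)$. It is feasible for (1), and has the least volume among the feasible permuted and rescaled copies of the groundtruth.

## 3 Global identifiability

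We first state the geometric condition for identifiability, and then bound the probability that random coefficients violate it.

### 3.1 Deterministic characterization

**Assumption 3.1** (Sufficiently scattered [Hu and Huang, 2023])**.** A set $\mathcal Z\subseteq\mathbb R^k$ is sufficiently scattered if

1. $\mathcal B\subseteq\mathcal Z\subseteq\mathcal C$;
2. $\partial\mathcal B\cap\partial\mathcal Z=\{\pm e_1,\dots,\pm e_k\}$.

**Theorem 3.2** ([Hu and Huang, 2023, Theorem 3.2])**.** *Let $X=A^\natural S^\natural$ with $A^\natural\in\mathbb R^{k\times k}$ nonsingular. If $\mathcal Z(\widetilde S^\natural)$ is sufficiently scattered, then the solutions of (1) are exactly the pairs $(\widetilde A^\natural W^{-1},W\widetilde S^\natural)$ with $W$ a signed permutation matrix. In particular, the model is identifiable.*

The hypothesis may also be placed on $\mathcal Z(S^\natural)$, as in the original wording. In that case (2) and the first scattering condition force $S^\natural=\widetilde S^\natural$.

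The proof is in Appendix A. Gram–Schmidt writes the ratio of the groundtruth volume to any feasible volume as a product of $k$ positive numbers. Each is at most one, and can equal one only when the corresponding Gram–Schmidt vector is a contact point of the two boundaries.

### 3.2 Probabilistic characterization

**Assumption 3.3** (Bernoulli-Gaussian model)**.** For $p\in(0,1)$, we write $S\sim\mathcal{BG}(p)$ if the entries of $S\in\mathbb R^{k\times n}$ are independent, each being standard normal with probability $p$ and zero with probability $q=1-p$.

**Theorem 3.4.** *Let $S\sim\mathcal{BG}(p)$ and $\kappa=\min(k,1/p)$. Except on an event of probability at most*

$$
\exp\left(k\log\frac{C_0\kappa}{q^2}-c_0\,npq^2\right),\qquad C_0=27648,\quad c_0=\frac1{3072},\tag{3}
$$

*$S$ has no zero row and $\mathcal Z(\widetilde S)$ is sufficiently scattered. In particular, outside that event $\|w^\top\widetilde S\|_1\le1$ implies $\|w\|\le1$.*

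Combining the two theorems gives the following.

**Corollary 3.5.** *If $A^\natural$ is nonsingular and $S^\natural\sim\mathcal{BG}(p)$, then the probability that (1) fails to identify the model is at most (3).*

Theorem 3.4 is proved in Appendix B. The required inequality $\|w^\top\widetilde S\|_1\ge\|w\|$ is an equality on the coordinate axes, so an error estimate must vanish there. We show that, on the unit sphere, the mean of $\|w^\top S\|_1$ grows linearly with the distance from the axes. We then bound the *Lipschitz constant* of the deviation from the mean, which handles all distances at once.

Hu and Huang state the bound $4\exp(k\log k-npq)$ in place of (3). The next result, proved in Appendix C, shows that a change is necessary.

**Proposition 3.6.** *Fix $k\ge2$, $p\in(0,1)$ and a nonsingular $A^\natural$, and let $S^\natural\sim\mathcal{BG}(p)$. For all sufficiently large $n$, the following hold together with probability at least $\exp(-npq^2)$:*

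- *$S^\natural$ has no zero row;*
- *some $w$ satisfies $\|w^\top\widetilde S^\natural\|_1=1<\|w\|$;*
- *no permuted and rescaled copy of the groundtruth solves (1).*

These results have three consequences.

1. We have $\exp(-npq^2)>4\exp(k\log k-npq)$ as soon as $np^2q>\log(4k^k)$. Proposition 3.6 therefore contradicts Theorem 3.4 and Corollary 3.5 of Hu and Huang [2023]. One gap in their argument is its last step, which chooses $\epsilon^2/(2+\sqrt2\epsilon)<1-p$ where the reverse inequality is needed.
2. Their bound does hold with an additional factor in the exponent. Let $k\ge2$ and $\theta=1/\log_2(2C_0/q^2)$, so that $(C_0\kappa/q^2)^\theta\le k$. A probability that is at most $x$ is also at most $x^\theta$. The failure probability is thus at most $\exp(k\log k-c_p\,npq)$, with $c_p=c_0q\theta$. This factor is bounded below when $p$ is bounded away from one, and Proposition 3.6 shows that no valid factor can exceed $q$.
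3. Since $\kappa\le1/p$, for fixed $p$ it takes only $O(k+\log(1/\delta))$ samples to make the failure probability at most $\delta$. We have not optimized the constants or the logarithmic term in (3).

## 4 Conclusion

Global identifiability under sufficient scattering follows from orthogonalizing the rows of the change of basis between two factorizations. For Bernoulli-Gaussian coefficients, scattering follows from a linear growth estimate and a Lipschitz estimate. The failure probability decays exponentially in $n$, at a rate of order $p(1-p)^2$.

## A Proof of Theorem 3.2

*Proof.* Put $\mathcal Z=\mathcal Z(\widetilde S^\natural)$, and let $(A,S)$ be feasible with $|\det A|\le|\det\widetilde A^\natural|$. Since $\mathcal B\subseteq\mathcal Z$, both $\widetilde S^\natural$ and $X$ have rank $k$, so $A$ is invertible. It suffices to show that $W=A^{-1}\widetilde A^\natural$ is a signed permutation, since signed permutations preserve feasibility and volume.

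From $S=W\widetilde S^\natural$ we get $W\mathcal Z=\mathcal Z(S)\subseteq\mathcal C$. Thus each row $w_j^\top$ of $W$ satisfies $w_j^\top z\le1$ for all $z\in\mathcal Z$. Apply Gram–Schmidt to $w_1,\dots,w_k$ to obtain orthonormal vectors $u_1,\dots,u_k$. The matrix $(w_i^\top u_j)$ is triangular with positive diagonal, so

$$
1\le|\det W|=\prod_{j=1}^kw_j^\top u_j.
$$

Every factor is at most one, because $u_j\in\mathcal B\subseteq\mathcal Z$. Hence every factor equals one. As $u_1=w_1/\|w_1\|$, this gives $w_1=u_1$. This unit vector maximizes the nonzero linear function $z\mapsto w_1^\top z$ over $\mathcal Z$, so

$$
w_1\in\partial\mathcal B\cap\partial\mathcal Z=\{\pm e_1,\dots,\pm e_k\}.
$$

Any row could have been listed first, so the same holds for every row. Being invertible, $W$ is a signed permutation. □

## B Proof of Theorem 3.4

Let $s_1,\dots,s_n$ be the columns of $S$, and set

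$$
h(w)=\|w^\top S\|_1=\sum_{i=1}^n|w^\top s_i|,\qquad\mu=\mathrm E\,h(e_j)=np\sqrt{2/\pi}.
$$

Write $w_{-j}$ for $w$ with its $j$th entry set to zero. Then $r(w)=\min_j\|w_{-j}\|$ is the distance from $w$ to the coordinate axes.

Both lemmas below have precedents in Bai et al. [2019]. They use the same formula for $\mathrm E\,h$, obtain linear growth near the axes, and prove uniform convergence of subdifferentials by a covering argument. For the second lemma we instead use the symmetrization and counting method of Vapnik and Chervonenkis [1971]. Ruan [2024] applies that method to subdifferentials in a general setting.

**Lemma B.1** (Growth of the mean)**.** *If $\|w\|=1$, then $\mathrm E\,h(w)\ge\mu+\mu q\,r(w)/2$.*

*Proof.* Let $\Omega$ be the support of $s_1$, let $w_\Omega$ be $w$ with the entries outside $\Omega$ set to zero, and put $x=\|w_\Omega\|\in[0,1]$. Given $\Omega$, we have $w^\top s_1\sim\mathcal N(0,x^2)$, so $\mathrm E\,h(w)=(\mu/p)\,\mathrm E\,x$. Also,

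$$
x\ge x^2+\tfrac12x(1-x^2),\qquad\mathrm E\,x^2=p.
$$

Jensen's inequality gives $\mathrm E\|v_\Omega\|\ge\|\mathrm E\,v_\Omega\|=p\|v\|$ for every $v$. Since $1-x^2=\sum_{j\notin\Omega}w_j^2$,

$$
\mathrm E[x(1-x^2)]=q\sum_jw_j^2\,\mathrm E\|(w_{-j})_\Omega\|\ge pq\sum_jw_j^2\|w_{-j}\|\ge pq\,r(w).
$$

Thus $\mathrm E\,x\ge p+pq\,r(w)/2$. □

For a function $f$ on $\mathbb R^k$, let $\operatorname{Lip}f=\sup_{v\ne w}|f(v)-f(w)|/\|v-w\|$.

We will use the classical fact that $N$ hyperplanes cut $\mathbb R^k$ into at most $\sum_{i=0}^k\binom Ni$ cells [Matoušek, 2002, §6.1]. It follows by induction, since a new hyperplane adds one cell for each piece into which the earlier ones cut it. For $0<t\le1$, the binomial theorem bounds this count by $t^{-k}(1+t)^N\le t^{-k}e^{tN}$.

**Lemma B.2** (Lipschitz constant of the deviation)**.** *Let $L=\operatorname{Lip}(h-\mathrm E\,h)$. For $0<\lambda\le1/2$,*

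$$
\mathrm E\,e^{\lambda L/2}\le(3\kappa/\lambda^2)^k\,e^{3\lambda^2np}.
$$

*Proof.* Let $\varepsilon_i$ be independent uniform signs and put $f(w)=\sum_i\varepsilon_i|w^\top s_i|$. Define $h'$ and $f'$ from an independent copy of $S$, keeping the same signs. Then $h-h'$ and $f-f'$ have the same distribution. By Jensen's inequality, the triangle inequality and convexity,

$$
\mathrm E\,e^{\lambda L/2}\le\mathrm E\,e^{\lambda\operatorname{Lip}(h-h')/2}\le\mathrm E\,e^{\lambda(\operatorname{Lip}f+\operatorname{Lip}f')/2}\le\mathrm E\,e^{\lambda\operatorname{Lip}f}.\tag{4}
$$

Let $m_j$ count the nonzero entries in row $j$, and put $m=\max(np,m_1,\dots,m_k)$. At most $\min(km,n)\le\kappa m$ columns are nonzero. Taking $t=\lambda^2/\kappa$ above, the hyperplanes orthogonal to these columns form at most $(\kappa/\lambda^2)^ke^{\lambda^2m}$ cells.

On each cell, $f$ is linear with gradient $\sum_i\varepsilon_i\sigma_is_i$, where the signs $\sigma_i$ depend only on $S$ and the cell. Since $f$ is continuous, $\operatorname{Lip}f$ is the largest norm of these gradients. Given $S$, each gradient has the same distribution as $g=\sum_i\varepsilon_is_i$. Bounding the maximum by a sum gives

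$$
\mathrm E\,e^{\lambda\operatorname{Lip}f}\le(\kappa/\lambda^2)^k\,\mathrm E\,e^{\lambda^2m+\lambda\|g\|}.\tag{5}
$$

Given only the support of $S$, the coordinates $g_j\sim\mathcal N(0,m_j)$ are independent. The conditional mean of $e^{g_j^2/(4m)}$ is $(1-m_j/(2m))^{-1/2}\le\sqrt2$. Since $\lambda\|g\|\le\lambda^2m+\|g\|^2/(4m)$,

$$
\mathrm E\,e^{\lambda^2m+\lambda\|g\|}\le2^{k/2}\,\mathrm E\,e^{2\lambda^2m}\le2^{k/2}(k+1)\,e^{3\lambda^2np}.\tag{6}
$$

The last step again bounds a maximum by a sum, and uses $\mathrm E\,e^{2\lambda^2m_j}=(1+p(e^{2\lambda^2}-1))^n\le e^{3\lambda^2np}$ for $\lambda\le1/2$. Combine (4)–(6) with $2^{k/2}(k+1)\le3^k$. □

*Proof of Theorem 3.4.* Markov's inequality and Lemma B.2 with $\lambda=q/96$ give

$$
\Pr[L>npq/8]\le(3\kappa/\lambda^2)^ke^{-3\lambda^2np},
$$

which is (3). Assume from now on that $L\le npq/8$. The row norms $d_j=h(e_j)$ then satisfy $d_j\ge\mu-L>0$ and $|d_i-d_j|\le\sqrt2L$. Put $D=\operatorname{diag}(d_1,\dots,d_k)$.

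Let $\|w\|=1$, and choose $j$ with $\|w_{-j}\|=r(w)=:r$. Replacing $w$ by $-w$ if necessary, assume $w_j\ge0$. Then $\|w-e_j\|^2=2(1-w_j)\le2(1-w_j^2)=2r^2$. By Lemma B.1 and the definition of $L$,

$$
h(w)\ge d_j+\tfrac12\mu qr-\sqrt2Lr,\qquad\|Dw\|\le d_j+\|(D-d_jI)w\|\le d_j+\sqrt2Lr.
$$

Subtracting,

$$
h(w)-\|Dw\|\ge\left(\frac1{\sqrt{2\pi}}-\frac1{\sqrt8}\right)npq\,r,
$$

and the constant in parentheses is positive. Since $\widetilde S=D^{-1}S$, homogeneity gives

$$
\|v^\top\widetilde S\|_1\ge\|v\|\quad\text{for all }v,\text{ with equality only on the coordinate axes.}\tag{7}
$$

The closed convex set $\mathcal Z=\mathcal Z(\widetilde S)$ is the intersection of its supporting half-spaces. Hence (2) and (7) give $\mathcal B\subseteq\mathcal Z\subseteq\mathcal C$, which also puts each $\pm e_j$ in $\partial\mathcal B\cap\partial\mathcal Z$.

Conversely, let $u\in\partial\mathcal B\cap\partial\mathcal Z$, and let $v$ be a unit outer normal to $\mathcal Z$ at $u$. Then $1\ge v^\top u=\|v^\top\widetilde S\|_1\ge1$. So $u=v$, and equality in (7) gives $u=\pm e_j$ for some $j$. □

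## C Proof of Proposition 3.6

We test optimality by adding a small multiple of one row to another, a first-order test of the kind used by Gribonval and Schnass [2010]. We need the following form of Cramér's theorem [Dembo and Zeitouni, 1998, §2.2]. Suppose $Y,Y_1,Y_2,\dots$ are i.i.d. with everywhere finite moment generating function, $\mathrm E\,Y>0$ and $\Pr[Y<0]>0$. Then

$$
\lim_{n\to\infty}\Pr\Big[\sum_{i=1}^nY_i<0\Big]^{1/n}=\rho:=\inf_{\lambda\ge0}\mathrm E\,e^{-\lambda Y}.
$$

*Proof.* Write $S=S^\natural$. Let $Y_i=\operatorname{sign}(S_{1i})S_{2i}$ if $S_{1i}\ne0$, and $Y_i=|S_{2i}|$ otherwise. For all small $t>0$,

$$
\|S_{1,:}+tS_{2,:}\|_1=\|S_{1,:}\|_1+t\sum_iY_i.
$$

Suppose that $\sum_iY_i<0$ and no row is zero. Replace the first row of $\widetilde S$ by the normalization of $S_{1,:}+tS_{2,:}$. This multiplies $\widetilde S$ by a triangular matrix $W$ with

$$
\det W=W_{11}=\frac{\|S_{1,:}\|_1}{\|S_{1,:}+tS_{2,:}\|_1}>1.
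$$

The pair $(\widetilde A^\natural W^{-1},W\widetilde S)$ is feasible and has smaller volume than every feasible copy of the groundtruth. The first row of $W$ is the required vector $w$.

It remains to bound the probability. With $\gamma\sim\mathcal N(0,1)$, the law of $Y_i$ is a mixture of $0$, $\gamma$ and $|\gamma|$, with weights $q$, $p^2$ and $pq$. Cramér's theorem therefore applies. For $\lambda\ge0$, Jensen's inequality and $p\le e^{-q}$ give

$$
\mathrm E\,e^{-\lambda|\gamma|}\ge e^{-\lambda}\ge pe^{q-\lambda}\ge p(1+q-\lambda).
$$

Together with $\mathrm E\,e^{-\lambda\gamma}\ge1+\lambda^2/2$, this yields

$$
\begin{aligned}
\mathrm E\,e^{-\lambda Y}&\ge q+p^2(1+\lambda^2/2)+p^2q(1+q-\lambda)\\
&=1-pq^2+\tfrac12p^2q^2+\tfrac12p^2(\lambda-q)^2.
\end{aligned}
$$

Hence $\rho>1-pq^2+\tfrac12p^2q^4\ge e^{-pq^2}$. A zero row occurs with probability at most $kq^n\le ke^{-np}$. The event considered above thus has probability at least $(\rho-o(1))^n-ke^{-np}$, which exceeds $e^{-npq^2}$ for large $n$. □
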